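\documentclass[10pt,a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}

\newcommand{\ceil}[1]{\left\lceil #1 \right\rceil}
\newcommand{\floor}[1]{\left\lfloor #1 \right\rfloor}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Oblivious RAM in the VAT-Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An oblivious RAM (ORAM) serves operations on an array of $n$ entries online and conceals which entries are used. We determine its cost in the VAT-model (virtual address translation model). For words of $\Theta(\log n)$ bits, pages of $B\ge\log^5 n$ words, a translation tree of arity $K$, and a cache of $M\le n/\log^2 n$ words that holds a sufficiently large constant number of translation paths, the cost is $\Theta(\ceil{\log_B(n/M)}\cdot\ceil{\log_K(n/M)})$ faults per operation. Thus the cost of hiding addresses and the cost of translating them multiply. The lower bound rests on a new trade-off between two levels of a memory hierarchy. The trade-off also shows that every cache-oblivious ORAM is a factor $\Omega(\log n/\log\log n)$ from optimal on some machine with a tall cache. The lower bounds allow any encoding of the data. They assume that error probability and distinguishing advantage are at most $1/n$ and that the observer sees where each operation ends. The upper bound uses a secret random function.
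\end{abstract}

\section{Introduction}

On a machine with virtual memory, a program pays twice for poor locality. The page holding a cell has to be brought into the cache. Before that, the address of the cell has to be translated by a walk down a $K$-ary tree, whose nodes compete for the same cache. The EM-model (external memory model) counts only the first kind of fault, and the VAT-model of Jurkiewicz and Mehlhorn~\cite{JM} counts both. For $n$ cells of data, page size $B$, and cache size $M$, the tree has depth $d\approx\log_K(n/B)$, and a random access costs about $\log_K(n/M)$ faults.

The cost of translation can often be amortized. Jurkiewicz, Mehlhorn, and Nicholson~\cite{JMN} showed that an algorithm of EM-cost $C(M,B,n)$ has VAT-cost at most $4d\,C(M/4,dB,n)$ if the cache is tall enough. For scanning and sorting this loses only a constant factor. Searching does not profit as much from large blocks, but its faults can share most of their translation paths. For $K=B$, a search has EM-cost $O(d)$, and the van Emde Boas layout achieves VAT-cost $O(d\log d)$ instead of $d^2$~\cite{JM}. This bound is the sum, over the layers of the tree, of the EM-cost for the block size of the layer. One may hope that such a sum gives the VAT-cost of every problem, so that the VAT-model holds nothing that the theory of external memory does not already tell us. We show that this fails by almost a factor of $d$, for a problem that address translation itself creates.

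The problem is that translations can be watched. An operating system that observes the faults or the tree walks of a protected process can recover the secrets of that process~\cite{XCP,VanBulck}. The general remedy is the \emph{oblivious RAM} (ORAM) of Goldreich and Ostrovsky~\cite{GO}, an implementation of an array whose visible behavior does not depend on the operations performed. On a RAM it costs $\Theta(\log n)$ accesses per operation~\cite{LN,OptORAMa}. In the EM-model it costs $\Theta(\ceil{\log_B(n/M)})$ faults once $B$ is at least a suitable power of $\log n$. The lower bound is due to Komargodski and Lin~\cite{KL}; for constructions that exploit large blocks see~\cite{GMOT,Mega}.

Our main result gives the cost in the VAT-model. Section~\ref{sec:oram} has the precise definition of an ORAM. In short, operations arrive online, the observer sees the faults of each operation, error probability and distinguishing advantage are at most $1/n$, and the program may use a secret random function.

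\begin{theorem}\label{thm:main}
There is a constant $c$ with the following property. Consider a VAT-machine with words of $\Theta(\log n)$ bits, arity $K\ge2$, page size $B\ge\log^5 n$, and cache size $M$, where $cB\ceil{\log_K n}\le M\le n/\log^2 n$. The optimal expected amortized number of faults per operation of an ORAM with $n$ entries is
\[ \Theta\left(\ceil{\log_B\frac nM}\cdot\ceil{\log_K\frac nM}\right). \]
\end{theorem}

In actual systems $K\approx B$. For $K=B$ and $M\le n^{1-\varepsilon}$, an ORAM therefore costs $\Theta(d)$ faults in the EM-model and $\Theta(d^2)$ faults in the VAT-model. Applying the bound of~\cite{KL} to each layer gives $\Omega(d\log d)$. No argument that treats the layers separately can give more, because the EM-cost for block size $B^i$ is $O(1+d/i)$.

We prove instead that the layers are in conflict. An ORAM that moves $\beta\ge2$ bits per operation at one level of a memory hierarchy incurs $\Omega(\log n/\log\beta)$ faults per operation at every coarser level, \emph{however large the blocks of that level are}, as long as the caches hold at most $n^{1-\varepsilon}$ bits (Theorem~\ref{thm:tradeoff}). To our knowledge, no superconstant lower bound was known for blocks of size $n^{\Omega(1)}$.

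The trade-off also determines the price of cache-obliviousness~\cite{FLPR}. Chan, Guo, Lin, and Shi~\cite{CGLS} gave a cache-oblivious ORAM that matched the best cache-aware one of its time. We show that the cache-aware optimum cannot be matched. Over the machines with $B\ge\log^5n$ and $B^2\le M\le n^{3/4}$, the best possible loss is a factor of $\Theta(\log n/\log\log n)$ (Theorem~\ref{thm:co}).

The proofs in~\cite{LN,KL} show that an operation must read cells of many different ages. This does not suffice here, since all these cells may lie in a few large blocks. A path of Path ORAM~\cite{Path} in van Emde Boas layout is an example. Our proof follows the order in which an operation \emph{discovers} its blocks. It borrows two ideas: sampling a random part of the memory~\cite{KT,PTW,Larsen}, and testing whether a repeated request returns to the same place, which Cash, Drucker, and Hoover~\cite{CDH} used against one-round ORAMs with indivisible items. The upper bound is the hierarchy of~\cite{GO} with a larger growth factor. We claim no novelty for that construction and include it for completeness.

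\section{The EM-Model}\label{sec:em}

Memory consists of cells of $w\ge\log n$ bits, and an address fits into a cell. All sizes are given in cells, and logarithms without a base are binary. An EM-machine has block size $B$ and cache size $M\ge B$. Accessing a cell requires its block to be in the cache, and every insertion of a block is a \emph{fault}.

It is convenient to regard the cache as a list of names, and the data as always residing in memory. Everything else that the machine remembers is its \emph{control state}. It consists of $O(M)$ words and includes the registers, the names of the cached blocks, and the data of the replacement strategy. The strategy is online and may be chosen by the program. The program also has free random access to a secret read-only \emph{tape} of random bits. Given the tape, it is deterministic. Computation is free, and cells may hold arbitrary functions of the data.

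A \emph{two-level machine} has two caches, each of size at most $M$. One holds \emph{pages} of $B_1$ cells, and the other holds \emph{regions} of $B_2\le M$ cells. Every region is a union of pages. An access to a cell faults on its region unless the region is cached, and then on its page unless the page is cached.

\section{The VAT-Model}\label{sec:vat}

We use the model of~\cite{JM,JMN} with items of one addressable unit. The pages have $B$ cells and are the leaves of a complete $K$-ary tree of height $d$. The leaves form layer zero, and a node on layer $i$ covers $BK^i$ consecutive cells. Internal nodes carry no data of the program. The cache holds $M/B$ nodes, one of which is always the root. An access to a cell visits all nodes on the \emph{translation path} from the root to the page of the cell. A node that is not in the cache when it is visited must be inserted, and every insertion is a fault. Control state and tape are as in Section~\ref{sec:em}.

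Fix a layer $i$ and call the cells covered by one of its nodes a region. Then the VAT-machine is a two-level machine with $B_1=B$, $B_2=BK^i$, and caches of size at most $MK^i$. Its page faults are the faults on layer zero, and its region faults are the faults on layer $i$.

\section{The ORAM-Model}\label{sec:oram}

We consider programs that maintain an array of $n$ words, all initially zero. An \emph{operation} names an index, returns the current entry, and may overwrite it. It must be completed before the next operation is revealed. The program may initialize its memory for free, and then starts with an empty cache (apart from the root). It has \emph{cost} $f$ if every sequence of $n$ operations causes at most $fn$ faults in expectation.

An observer receives a \emph{view} of the execution, which is divided into operations and does not include the contents of cells. The program is an \emph{ORAM} if, for sequences of $n$ operations,
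\begin{enumerate}
\item each operation returns a wrong answer with probability at most $1/n$, and
\item for any two sequences and any efficient test, the probabilities that the test accepts the view differ by at most $1/n$.
\end{enumerate}
The usual cryptographic definitions ask for negligible probabilities and are therefore covered. Our lower bounds use only very simple tests, so they apply to computational as well as statistical security.

Unless stated otherwise, the view lists the blocks or nodes on which each operation faults. An ORAM is \emph{strong} if the view may list all addresses accessed. The faults of LRU can be computed from the addresses, and LRU on a cache of twice the size incurs at most twice the faults of any strategy~\cite{ST,JM}. For strong ORAMs, our lower bounds therefore also hold under optimal offline replacement.

\section{Oblivious EM-Algorithms}

An ORAM can use large blocks to reshuffle its data more often. It then needs fewer faults to find an entry. The following theorem quantifies this.

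\begin{theorem}\label{thm:upper}
Let $2\le g\le n$. There is a strong ORAM that uses $O(1)$ registers, $O(n\log^2n)$ cells, and $O(g\log^5n)$ amortized memory accesses per operation. Its addresses do not depend on $M$ or $B$. For a suitable constant $c$, its cost on every EM-machine with $cB\le M\le n/\log^2n$ is
\[ O\left(\ceil{\log_g\frac nM}\left(1+\frac{g\log^4n}{B}\right)\right). \]
\end{theorem}

\begin{proof}
We may assume that $n$ is large and that $n$ and $g$ are powers of two. Let $\ell=\ceil{\log_g n}$, $n_i=\min(g^i,n)$, and $z=\ceil{\log^2n}$. We store hash tables $T_1,\dots,T_\ell$ one after the other, followed by a scratch array. Table $T_i$ has $n_i$ buckets of $z$ slots and a random hash function $h_i$, which is read from the tape. A record consists of an index and a value. Initially all tables are empty.

Let operation number $s$ refer to index $k$. For $i=1,\dots,\ell$, we scan bucket $h_i(k)$ of $T_i$ if $k$ has not been found yet, and a uniformly random bucket otherwise. The first record found gives the answer. If there is none, the answer is zero. We then create a new record for $k$, even if its value is unchanged. Let $j\le\ell$ be maximal such that $g^{j-1}$ divides $s$. We choose fresh functions $h_1,\dots,h_j$ and move the new record and all records of $T_1,\dots,T_j$ into a new table $T_j$, keeping only the newest record of each index. A table $T_i$ with $i<\ell$ is emptied after every $g^i$ operations. Hence every $T_i$ holds at most $n_i$ records.

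The rebuild accesses a fixed sequence of addresses. We copy the new record and all slots of $T_1,\dots,T_j$ to the scratch array, clear these tables, and add $z$ fillers for each bucket. This gives $O(n_jz)$ slots. We sort by index and table of origin. A scan erases outdated records and labels the others with their buckets. We sort by bucket, with fillers last, and a scan selects the first $z$ slots of each bucket. A third sort brings the selected slots to the front in bucket order, and we copy them to $T_j$. We sort with the bitonic network~\cite{Batcher}. It has $O(\log^2n)$ layers, and each layer amounts to two simultaneous scans. Table $T_j$ is built at most once per $g^{j-1}$ operations and thus accounts for $O(g\log^4n)$ accesses per operation.

A given bucket overflows in a given rebuild with probability at most $1/z!$. An overflow during $n$ operations therefore has probability at most $n^2/z!\le1/(2n)$. Until one occurs, the execution agrees with an ideal execution that has unbounded buckets. The ideal execution gives correct answers. Moreover, after an operation on $k$, a record for $k$ stays in $T_1,\dots,T_{i-1}$ until $h_i$ is replaced. So each value $h_i(k)$ is used for at most one lookup, and the sequence of operations alone determines which values are used. The buckets scanned in the ideal execution are thus independent and uniform. This proves that we have a strong ORAM.

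Call $T_i$ small if $n_iz\le M/c$, and large otherwise. The small tables and the part of the scratch array needed to build them form two intervals of $O(M/c)$ cells. We keep both intervals in the cache. A constant number of further blocks suffices for the scans, and all of this fits if $c$ is large enough. Since $z=O(n/M)$, there are $O(\ceil{\log_g(n/M)})$ large tables. For each of them, a lookup costs $O(1+z/B)$ faults. A rebuild costs $O((n_iz/B)\log^2n)$ faults, because $n_iz>B$. Summing over the large tables gives the bound.
\end{proof}

For $B\ge\log^5n$, the choice $g=\ceil{B^{1/5}}$ gives cost $O(\ceil{\log_B(n/M)})$. This choice serves only one block size. With smaller blocks the rebuilds are too expensive, and larger blocks do not help, because the tables are probed at unrelated places. We next show that every ORAM has this defect.

\begin{theorem}\label{thm:tradeoff}
Consider an ORAM on a two-level machine, where the view lists only the region faults. Let $f_1$ be its cost in page faults and $f_2$ its cost in region faults. If $N=n/(Mw)$ is at least a suitable constant, then
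\[ f_2=\Omega\left(1+\frac{\log N}{\log(2+f_1B_1w)}\right). \]
\end{theorem}

The idea is as follows. We perform random operations and record a sketch of the execution. The sketch is so short that it cannot tell the index used in a typical operation from an independent index. We then use the sketch to replay later operations on that index as far as it allows. For an independent index, if $f_2$ is small, the replays either keep running into the same regions or one of them gets through and reports that the entry was never written. For the index that was really used, the first outcome violates obliviousness and the second violates correctness.

\begin{proof}
Let $\gamma\le1/30$ be a positive constant, to be fixed at the end, and put
\[ \beta=2+f_1B_1w,\qquad p=\gamma/\beta,\qquad t=\floor{20f_2},\qquad R=20p^{-t},\qquad f=1+f_2 . \]
We show that
\begin{equation}\label{eq:goal} Rf>\gamma\sqrt N. \end{equation}
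This implies the theorem. For large $N$ it rules out $t=0$, so $f_2\ge1/20$. Then $\log(Rf)=O(f_2\log\beta)$, and hence $f_2=\Omega(\log N/\log\beta)$.

Assume that \eqref{eq:goal} fails, and put $q=R/n$ and $H=n/(40Rf)$. Note that $q\le\gamma\le1/30$.

\medskip\noindent\emph{The execution.}
Let $k_1,\dots,k_n$ be independent uniform indices. Operation $s$ sets entry $k_s$ to one and returns its old value. \emph{Time $s$} is the moment just before operation $s$. A region is \emph{hot} at time $s$ if at least $H$ earlier operations have faulted on it. It is \emph{free} at time $s$ if it is hot or in the region cache.

For any index $k$, the \emph{trial} $(s,k)$ is what the machine would do at time $s$ if it were asked to set entry $k$ to one. Let $Z(s,k)$ be the list of the distinct regions that this trial accesses and that are not free at time $s$, in the order of first access. The trial faults on all of them. The list is determined by $k$, the tape, and $k_{<s}=(k_1,\dots,k_{s-1})$.

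\medskip\noindent\emph{The sketch.}
We \emph{sample} each region with probability $p$ and \emph{mark} each of the $n$ times with probability $q$. These coins are independent of each other and of the execution. Let $\rho$ consist of the coins and the tape. The sketch $W$ records, for each marked time,
\begin{itemize}
\item the control state,
\item the names and contents of the free regions, and
\item the names and contents of those pages in sampled regions that were accessed since the previous marked time, or since time 1 if there is none.
\end{itemize}
The tape determines the memory at time 1. Hence $\rho$ and $W$ determine the contents of all sampled regions at all marked times.

We bound the length of $W$. The expected number of marked times is $R$. At any time, the expected number of hot regions is at most $f_2n/H\le40Rf^2$, and each has at most $M$ cells. A page in the third item was either in the page cache at the start of the interval or was faulted on during the interval. The pages of the first kind have at most $M$ cells per marked time. The expected total number of pages of the second kind is at most $pf_1n$. A prefix-free encoding of $W$ therefore has expected length
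\begin{equation}\label{eq:length}
O\left(R\,(1+Rf^2)\,Mw+pf_1nB_1w\right)=O(\gamma^2NMw+\gamma n)=O(\gamma n)
\end{equation}
bits. The hidden constant does not depend on $\gamma$.

Given $\rho$ and $W$, a marked time $u$, and an index $k$, we can \emph{replay} the trial $(u,k)$ until it ends or asks for a region that is neither free nor sampled. We say that the replay \emph{sees} the regions of $Z(u,k)$ up to and including the first one that is not sampled. If all are sampled, the replay sees all of them and \emph{finishes}, and we learn the answer of the trial.

Let $E(s,k)$ be the event that, for some marked time $u>s$, the replay of $(u,k)$ sees a region of $Z(s,k)$ or finishes with answer zero. For each $s$, this event is determined by $(\rho,k_{<s},W,k)$. Let $k^*$ be a uniform index that is independent of everything else, and let
\[ P^*=\frac1n\sum_s\Pr[E(s,k^*)]\qquad\text{and}\qquad P=\frac1n\sum_s\Pr[E(s,k_s)]. \]

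\medskip\noindent\emph{Claim 1: $P^*\ge1/5$.}
Fix the tape, $k_1,\dots,k_n$, and $k^*$. This fixes all lists $Z_s=Z(s,k^*)$. We reveal the coins while going backwards in time. For $s=n,n-1,\dots,1$, we first reveal whether $s$ is marked. If it is, we inspect the coins of the regions in $Z_s$ in order and stop at the first region that is not sampled. Thus the coin of a region is revealed only when some replay sees the region.

Call $s$ \emph{fresh} if $|Z_s|\le t$, no replay at a marked time $u>s$ finishes, and no such replay sees a region of $Z_s$. When the process reaches $s$, it is already known whether $s$ is fresh. If it is, neither the coin of $s$ nor the coin of any region in $Z_s$ has been revealed. So with conditional probability $qp^{|Z_s|}\ge qp^t=20/n$, time $s$ is marked and its replay finishes. This happens for at most one fresh time, since no earlier time can then be fresh. Hence the expected number of fresh times is at most $n/20$.

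Now let everything be random again, and let $s$ be uniform. We have shown that $s$ is fresh with probability at most $1/20$. The list $Z(s,k^*)$ is distributed like $Z(s,k_s)$, whose length is at most the number of region faults of operation $s$. By Markov's inequality, $|Z_s|>t$ has probability at most $1/20$. With probability $(1-1/n)^n\ge1/3$, the index $k^*$ differs from all of $k_1,\dots,k_n$. The probability that some trial $(u,k^*)$ at a marked time gives a wrong answer is at most $n\cdot q\cdot(1/n)=q$.

Suppose that $s$ is not fresh, $|Z_s|\le t$, the index $k^*$ is never used, and no such trial is wrong. Then some later replay sees a region of $Z_s$ or finishes, and a replay that finishes answers zero. So $E(s,k^*)$ holds, and $P^*\ge1/3-1/20-1/20-q\ge1/5$.

\medskip\noindent\emph{Claim 2: $P\le1/10$.}
For $s<u$, consider the test that accepts a view if operations $s$ and $u$ fault on a common region that is not hot at time $u$. Hotness can be read off the view. Let $\pi_{s,u}$ be the probability that this test accepts our execution. A fault of operation $u$ on a region that is not hot accounts for fewer than $H$ values of $s$. Therefore
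\[ \sum_{s<u}\pi_{s,u}\le Hf_2n. \]

Modify the sequence of operations by replacing $k_u$ with $k_s$. Operation $u$ of the modified execution is the trial $(u,k_s)$. Its correct answer is one, so it answers zero with probability at most $1/n$. If $Z(u,k_s)$ and $Z(s,k_s)$ share a region, the test accepts the modified execution. We apply obliviousness to each value of $(k_1,\dots,k_n)$ and average. This shows that the test accepts the modified execution with probability at most $\pi_{s,u}+1/n$. Since $u$ is marked with probability $q$, independently of these events,
\[ P\le\frac1n\sum_{s<u}q\left(\pi_{s,u}+\frac2n\right)\le qHf_2+q\le\frac1{40}+\frac1{30}<\frac1{10}. \]

\medskip\noindent\emph{Claim 3: $|P-P^*|=O(\sqrt\gamma)$.}
Let $I_s$ be the conditional mutual information $I(k_s;W\mid\rho,k_{<s})$. By the chain rule, $\sum_sI_s=I(k_1,\dots,k_n;W\mid\rho)$. This is at most the entropy of $W$ given $\rho$, which is $O(\gamma n)$ by~\eqref{eq:length}. The index $k_s$ is uniform and independent of $(\rho,k_{<s})$. Hence $I_s$ is the Kullback--Leibler divergence of the distribution of $(\rho,k_{<s},W,k_s)$ from that of $(\rho,k_{<s},W,k^*)$. By Pinsker's inequality, the probabilities of $E(s,k_s)$ and $E(s,k^*)$ differ by at most $\sqrt{I_s}$. The claim follows from the concavity of the square root.

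\medskip
For a sufficiently small constant $\gamma$, the three claims contradict each other. This proves~\eqref{eq:goal}.
\end{proof}

For $B_1=B_2=1$, the theorem is weaker than the bound of Larsen and Nielsen~\cite{LN} by a factor of $\log\log n$, and their proof tolerates a constant distinguishing advantage. The gain is that our bound does not decrease with $B_2$.

The proof yields two extensions. First, it needs the bound on the size of the region cache only between operations. We may therefore let this cache grow during an operation and empty it at the end. Then $f_2$ counts the distinct regions accessed. For example, suppose that an ORAM is spread over storage servers, that the client and each server hold at most $n^{1-\varepsilon}$ bits, and that $\log^{O(1)}n$ bits are transferred per operation. Then an operation contacts $\Omega(\log n/\log\log n)$ servers on average, even if the observer learns only which servers are contacted.

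Second, Claim 2 only compares sequences that differ in one operation. Suppose that changing one operation can raise an acceptance probability from $\pi$ to at most $\lambda\pi+1/n$, where $\lambda\ge1$. This is the guarantee of a differentially private RAM~\cite{PY}. After dividing $H$ by $\lambda$, the same proof gives the theorem with $N=n/(\lambda Mw)$.

\section{Oblivious VAT-Algorithms}

An ORAM that is cheap in the VAT-model incurs few faults on data pages and hence moves few bits. By Theorem~\ref{thm:tradeoff}, it must then incur many faults on each of the higher layers. The resulting bound needs no assumption on the page size.

\begin{theorem}\label{thm:vat}
Consider an ORAM on a VAT-machine with arity $K$, page size $B$, and cache size $M$. If $N=n/(Mw)$ is at least a suitable constant, then its cost is
\[ \Omega\bigl((1+\log_KN)(1+\log_{Bw}N)\bigr). \]
\end{theorem}

\begin{proof}
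Let $F$ be the cost. If $F\ge(1+\log N)^2$, there is nothing to prove. Otherwise $F\le(1+w)^2$, and so $\log(2+FBw)=O(\log(Bw))$.

Let $i\le\frac12\log_KN$ be a layer, and view the machine as a two-level machine as in Section~\ref{sec:vat}. Its caches have size at most $MK^i$, and $n/(MK^iw)\ge\sqrt N$. Its cost in page faults is at most $F$. The proof of Theorem~\ref{thm:tradeoff} uses the costs $f_1$ and $f_2$ only as bounds on the expected number of faults for the random sequence $k_1,\dots,k_n$. For this sequence, which is the same for all layers, the expected number of faults per operation on layer $i$ is therefore $\Omega(1+\log_{Bw}N)$.

The root never faults, so $d>\frac12\log_KN$, and all the layers $0\le i\le\frac12\log_KN$ exist. Summing over them proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The assumptions imply $N=\Omega(\log n)$, $\log N=\Theta(\log(n/M))$, and $\log(Bw)=\Theta(\log B)$. So Theorem~\ref{thm:vat} gives the lower bound.

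For the upper bound, we run the ORAM of Theorem~\ref{thm:upper} with $g=\ceil{B^{1/5}}$. It occupies the first $O(nz)$ cells, where $z=\ceil{\log^2n}$, and so $d=O(\ceil{\log_Kn})$. Let $h=\ceil{\log_K(cnz/M)}$ and note that $h=O(\ceil{\log_K(n/M)})$. We keep three sets of nodes in the cache: all nodes on layers $h$ and above that cover an occupied cell, the translation paths of the two permanently cached intervals, and the translation paths of the $O(1)$ pages currently being scanned. These are $O(M/(cB)+d)=O(M/(cB))$ nodes, so they fit if $c$ is large enough.

The first two sets are loaded only once. Apart from that, each of the $O(\ceil{\log_B(n/M)})$ EM-faults per operation causes at most $h$ faults. The replacement decisions depend only on the fixed schedule of the rebuilds and on the buckets scanned. Hence the faults reveal no more than the addresses do.
\end{proof}

\section{Cache-Oblivious ORAMs}

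We call a strong ORAM \emph{cache-oblivious} if its addresses do not depend on $M$ and $B$. One execution of such a program can be measured on two machines at once, and Theorem~\ref{thm:tradeoff} applies to the pair. The same holds for the number of memory accesses and the number of faults of any ORAM.

\begin{theorem}\label{thm:co}
Let $w=\Theta(\log n)$ and let $\varepsilon>0$ be fixed.
\begin{enumerate}
\item[(a)] On an EM-machine with $B\le M\le n^{1-\varepsilon}$, an ORAM that makes at most $T\ge1$ expected amortized memory accesses per operation has cost $\Omega(\log n/\log(T\log n))$. This holds even if it knows $M$ and $B$.
\item[(b)] Consider the EM-machines with $B\ge\log^5n$ and $B^2\le M\le n^{3/4}$. Every cache-oblivious ORAM exceeds the optimal cost by a factor of $\Omega(\log n/\log\log n)$ on one of them. Some cache-oblivious ORAM is within a factor of $O(\log n/\log\log n)$ of the optimal cost on all of them.
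\end{enumerate}
\end{theorem}

\begin{proof}
For (a), we take the blocks as regions and add a page cache that holds a single page of one cell. Then $f_1\le T$, and Theorem~\ref{thm:tradeoff} gives the bound.

For (b), let $B_1$ and $B_2$ be $\log^5n$ and $n^{1/3}$, rounded up to powers of two. Consider the two machines with block size $B_j$ and cache size $B_j^2$. By Theorem~\ref{thm:upper}, their optimal costs are $O(\log n/\log\log n)$ and $O(1)$, respectively. Suppose that a cache-oblivious ORAM has costs $C_1$ and $C_2$ on them. If $C_1\ge\log^2n$, it loses the claimed factor on the first machine. Otherwise, we run it on the two-level machine with page size $B_1$, region size $B_2$, and LRU caches of sizes $2B_1^2$ and $2B_2^2$. There $f_1\le2C_1$ and $f_2\le2C_2$, and Theorem~\ref{thm:tradeoff} gives $C_2=\Omega(\log n/\log\log n)$.

Conversely, the ORAM of Theorem~\ref{thm:upper} with $g=\ceil{\log n}$ is cache-oblivious and has cost $O(\log n/\log\log n)$ on all machines in question. The optimal cost on each of them is $\Omega(1)$ by Theorem~\ref{thm:tradeoff}.
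\end{proof}

Part (a) is tight for $\log^6n\le T\le B\le M/c$. In this range, Theorem~\ref{thm:upper} with $g=\ceil{T/\log^5n}$ gives $O(T)$ accesses and $O(\log n/\log T)$ faults per operation.

\section{Conclusion}

For pages of at least $\log^5n$ words and the cache sizes of Theorem~\ref{thm:main}, the VAT-cost of an ORAM is its EM-cost times the VAT-cost of a random access. Each layer of the translation tree could be served cheaply on its own, but no program serves all of them cheaply at once. We leave open the exact cost for smaller pages, and whether the lower bounds persist when the distinguishing advantage is constant or the boundaries between operations are hidden.

\end{document}
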